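# A Short Proof of the Convergence of Black-Box Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the two convergence theorems of Kim et al. (2023a) for black-box variational inference (BBVI). They are the $\mathcal O(\epsilon^{-4})$ guarantee for SGD without log-concavity and the $\mathcal O(\epsilon^{-1})$ guarantee for proximal SGD on strongly log-concave posteriors. Both follow from one lemma, which carries Lipschitz constants from the latent space to the parameter space. The proofs use no Hessian of the target, no Bregman divergence, and no general theorem on SGD. We also correct the proximal stepsize, which fails as printed for large numbers of Monte Carlo samples. Finally, a short resampling argument removes all explicit dimension dependence for the mean-field family.

## 1 Introduction

BBVI (Ranganath et al., 2014; Titsias and Lázaro-Gredilla, 2014) fits a parametric distribution to a posterior by stochastic gradient descent (SGD). For location-scale families and the reparameterization gradient, Kim et al. (2023a) proved two guarantees. Their Theorem 3 says that SGD finds an approximate stationary point. Their Theorem 4 says that proximal SGD approaches the optimum when the posterior is strongly log-concave.

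Existing proofs establish the hypotheses of a general SGD theorem one at a time. Smoothness, strong convexity, and gradient variance each receive a separate analysis, and these analyses are spread over several papers. The shorter treatments by Domke et al. (2023) and Kim et al. (2025), each restricted to one family, follow the same plan.

We start instead from the observation that an average BBVI step applies the map $z\mapsto z-\gamma\nabla\ell(z)$ to a sample and then projects orthogonally in $L^2$. Here $\ell$ is the negative joint log-likelihood. If that map is a contraction, so is the average step. Without convexity, the expected objective decreases as long as the expected squared gradient is large, and this keeps the noise bounded. Appendix A compares the proofs and attributes their ingredients.

❶ **One Transfer Lemma.** Lemma 1 supplies smoothness, contraction, and the variance bounds for both families.

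❷ **BBVI with SGD.** Theorem 1 proves the nonconvex guarantee by a monotonicity argument.

❸ **BBVI with Proximal SGD.** Theorem 2 proves the strongly log-concave guarantee with its original constants. It caps the stepsize for large sample sizes, where the original statement is false.

❹ **Mean-Field BBVI Without the Dimension.** Corollary 1 replaces the factor $\sqrt d$ in both guarantees by a constant.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. A function is $L$-smooth if its gradient is $L$-Lipschitz. From optimization we use two textbook facts (Nesterov, 2004; Ryu and Boyd, 2016).

- **(F1)** If $g$ is $L$-smooth, then $g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\frac L2\|y-x\|^2$.
- **(F2)** If $g$ is also $\mu$-strongly convex and $0<\gamma\le 2/(L+\mu)$, then $\mathrm{id}-\gamma\nabla g$ is $(1-\gamma\mu)$-Lipschitz.

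### 2.1 Black-Box Variational Inference

Let $p(z)$ be a prior probability density on $\mathbb R^d$. Put $\ell_{\rm like}(z)=-\log p(x\mid z)$ and $\ell(z)=\ell_{\rm like}(z)-\log p(z)$. BBVI minimizes the negative evidence lower bound (ELBO)

$$F(\lambda)=f(\lambda)+h(\lambda),\qquad f(\lambda)=\mathbb E_{q_\lambda}\ell,\qquad h(\lambda)=\mathbb E_{q_\lambda}\log q_\lambda .$$

We call $f$ the energy and write $F^*=\inf F$.

Throughout, the posterior is proper and $\ell$ is $L$-smooth. The minimizers of $\ell$ then form a nonempty bounded set (Appendix B.6). We fix one minimizer $\bar z$.

### 2.2 Variational Family

The distribution $q_\lambda$ is the law of $m+Cu$. The following assumption is always in force.

**Assumption 1 (Base Distribution).** The coordinates of $u$ are i.i.d. with finite differential entropy, and

$$\mathbb Eu_i=\mathbb Eu_i^3=0,\qquad \mathbb Eu_i^2=1,\qquad \mathbb Eu_i^4=k<\infty.$$

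Put $v=(1,u_1,\dots,u_d)^\top$ and $W=[\,m\;\;C\,]$, so that a sample is $Wv$. Since $\mathbb Evv^\top=I$, every $d\times(d+1)$ matrix $D$ satisfies

$$\mathbb E\|Dv\|^2=\|D\|^2. \tag{1}$$

Let $\mathcal W$ be the linear space of matrices $[\,m\;\;C\,]$ with $C$ lower triangular (the Cholesky family) or diagonal (the mean-field family). The orthogonal projection $P$ onto $\mathcal W$ sets the other entries to zero. We write $\bar W=[\,\bar z\;\;0\,]$ and

$$K=d+k\quad\text{(Cholesky)},\qquad K=2k\sqrt d+1\quad\text{(mean-field)}.$$

This is the constant $C(d,\varphi)$ of Kim et al. (2023a).

### 2.3 Scale Parameterizations

We store $\lambda$ as an element of $\mathcal W$. The matrix $W=\Phi(\lambda)$ is obtained by applying a conditioner $\phi$ to the diagonal entries $s_1,\dots,s_d$ of the scale block. Thus

$$h(\lambda)=-\sum_i\log\phi(s_i)+\text{const}.$$

In the *linear* parameterization, $\phi=\mathrm{id}$ and the domain is $\{s_i>0\text{ for all }i\}$. In a *nonlinear* one, $\phi:\mathbb R\to(0,\infty)$ and the domain is all of $\mathcal W$.

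### 2.4 Structure of the Gradient Estimator

For a map $\psi:\mathbb R^d\to\mathbb R^d$, define the random matrix

$$G_\psi(W)=P\big(\psi(Wv)\,v^\top\big).$$

It is linear in $\psi$, and $\mathbb EG_{\rm id}(W)=W$ on $\mathcal W$.

The reparameterization gradient is $G=G_{\nabla\ell}$. Its mean is the gradient of $W\mapsto\mathbb E\ell(Wv)$ on $\mathcal W$. Differentiating under the expectation is valid because $\nabla\ell$ grows at most linearly.

Let $\widehat G$ be the average of $M$ independent copies of $G$, drawn afresh at each iteration. The estimator of $\nabla f$ is

$$\widehat{\nabla f}(\lambda)=J(\lambda)\,\widehat G(\Phi(\lambda)),$$

where $J(\lambda)$ multiplies the entry in the position of $s_i$ by $\phi'(s_i)$ and leaves the other entries unchanged.

## 3 Regularity of the Evidence Lower Bound

### 3.1 Transfer of Lipschitz Constants

**Lemma 1 (Transfer).** Let $\psi$ be $a$-Lipschitz and let $W,W'\in\mathcal W$. With the same $v$ in both terms,

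$$\begin{aligned}
\textbf{(i)}&\quad \|\mathbb EG_\psi(W)-\mathbb EG_\psi(W')\|\le a\|W-W'\|,\\
\textbf{(ii)}&\quad \mathbb E\|G_\psi(W)-G_\psi(W')\|^2\le Ka^2\|W-W'\|^2 .
\end{aligned}$$

*Proof.* See Appendix B.1.

We use the lemma with $\psi=\nabla\ell$ and with $\psi=\mathrm{id}-\gamma\nabla\ell$. Since $G(\bar W)=0$, part (ii) gives

$$\operatorname{Var}\widehat G(W)\le\frac{KL^2}{M}\|W-\bar W\|^2. \tag{2}$$

### 3.2 Nonlinear Parameterizations

The next two assumptions are those of the nonconvex theorem of Kim et al. (2023a). They are not used for proximal SGD.

**Assumption 2 (Conditioner).** The map $\phi:\mathbb R\to(0,\infty)$ is twice differentiable and 1-Lipschitz, and $\log\phi$ is $L_\phi$-smooth. For all $\lambda$ and $i$,

$$\big|\phi''(s_i)\,\mathbb E[u_i\,\partial_i\ell(\Phi(\lambda)v)]\big|\le L_s .$$

**Assumption 3 (Quadratic Growth).** The function $\ell_{\rm like}$ attains its minimum $\ell^*_{\rm like}$ on a set $S$, and for all $z$,

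$$\tfrac\mu2\operatorname{dist}(z,S)^2\le\ell_{\rm like}(z)-\ell_{\rm like}^* .$$

Like the original bound, ours depends on how far apart the minimizers of $\ell$ and $\ell_{\rm like}$ are. Define

$$R=\sup_{y\in S}\|y-\bar z\|,\qquad B=F^*-\ell^*_{\rm like}+\tfrac{\mu}{2}R^2 .$$

We take $R$ to be finite. This holds exactly when the constant in the original theorem is finite (Remark 1).

**Lemma 2.** Under Assumptions 2 and 3, $F$ is $L_F$-smooth with $L_F=L+L_s+L_\phi$, and

$$\operatorname{Var}\widehat{\nabla f}(\lambda)\le A\,\big(F(\lambda)-F^*+B\big),\qquad A=\frac{4KL^2}{\mu M}.$$

*Proof.* See Appendix B.2.

## 4 Convergence Analysis

### 4.1 BBVI with SGD

The iteration is $\lambda_{t+1}=\lambda_t-\gamma\big(\widehat{\nabla f}(\lambda_t)+\nabla h(\lambda_t)\big)$.

**Theorem 1.** Let Assumptions 2 and 3 hold with $R<\infty$. Fix $\epsilon>0$, put $\Delta=F(\lambda_0)-F^*$, and take

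$$\gamma=\min\Big\{\frac1{L_F},\ \frac{\epsilon^2}{2L_FA(\Delta+B)}\Big\}.$$

Then $\min_{0\le t<T}\mathbb E\|\nabla F(\lambda_t)\|^2\le\epsilon^2$ for every positive integer

$$T\ \ge\ \frac{4\Delta}{\gamma\epsilon^2}=\max\Big\{\frac{4\Delta L_F}{\epsilon^2},\ \frac{32\,\Delta(\Delta+B)\,L_FL^2K}{\mu M\epsilon^4}\Big\}.$$

In particular, $\min_{0\le t<T}\mathbb E\|\nabla F(\lambda_t)\|\le\epsilon$.

*Proof.* See Appendix B.3.

**Remark 1.** This is the complexity $\mathcal O\big(\Delta^2L_FL^2K/(\mu M\epsilon^4)\big)$ of Kim et al. (2023a, Theorem 3). As their proof shows, the $\mathcal O$ suppresses the $\epsilon^{-2}$ term, the gap $F^*-\ell^*_{\rm like}$, and the distance between the projections of a point onto the two sets of minimizers. For unique minimizers, that distance equals $R$. In general, it is uniformly bounded if and only if $R<\infty$ (Appendix B.6).

Some such restriction is necessary. A constant likelihood satisfies Assumption 3 for every $\mu$, and the printed bound would tend to zero as $\mu\to\infty$.

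### 4.2 BBVI with Proximal SGD

Now let $\ell$ be $\mu$-strongly convex, put $\kappa=L/\mu$, and use the linear parameterization. The iteration is

$$\lambda_{t+1}=\operatorname{prox}_{\gamma_th}\big(\lambda_t-\gamma_t\widehat G(\lambda_t)\big).$$

The proximal map sends each $s_i$ to $\frac12\big(s_i+\sqrt{s_i^2+4\gamma_t}\big)$ and fixes the other entries. Let $\lambda^*$ be the minimizer of $F$ and let $\sigma^2=\operatorname{Var}\widehat G(\lambda^*)$. By (2),

$$\sigma^2\le\bar\sigma^2:=KL^2\|\lambda^*-\bar W\|^2/M .$$

**Theorem 2.** Let $\rho=\max\{\kappa^2K/M,\ (\kappa+1)/4,\ 3\}$. If $M=1$, the choice $\rho=\kappa^2K$ is also allowed. Put $T_\kappa=\lceil\rho\rceil$ and

$$\gamma_t=\frac1{2\mu\rho}\quad(t\le4T_\kappa),\qquad\gamma_t=\frac{2t+1}{\mu(t+1)^2}\quad(t>4T_\kappa).$$

Then for every $T\ge1$,

$$\mathbb E\|\lambda_T-\lambda^*\|^2\le\frac{16\,T_\kappa^2\|\lambda_0-\lambda^*\|^2}{\mathrm e^2T^2}+\frac{8\sigma^2}{\mu^2T}. \tag{3}$$

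In particular, $\mathbb E\|\lambda_T-\lambda^*\|^2\le\epsilon$ whenever

$$T\ge\frac{8\sigma^2}{\mu^2\epsilon}+\frac{4T_\kappa\|\lambda_0-\lambda^*\|}{\mathrm e\sqrt\epsilon}.$$

*Proof.* See Appendix B.4.

**Remark 2.** When $\rho=\kappa^2K/M$, the stepsizes and constants are exactly those of Kim et al. (2023a, Theorem 4), and their condition $T\ge4T_\kappa$ is not needed. This covers $M=1$ and every $M\le\kappa K/3$. For $\kappa\ge11$, it covers every $M$ for which their initial stepsize $M/(2L\kappa K)$ is at most the classical value $2/(L+\mu)$.

**Remark 3.** Without a cap on the stepsize, the statement is false. Take $d=1$, $\ell(z)=z^2/2$, $\lambda_0=[\,1\;\;1\,]$ and $\epsilon=1$, so that $\lambda^*=[\,0\;\;1\,]$. As $M\to\infty$, we have $\sigma^2\to0$ and $\lceil\kappa^2K/M\rceil=1$. The uncapped statement therefore promises $\mathbb E\|\lambda_4-\lambda^*\|^2\le1$. However, the location satisfies $\mathbb Em_4=(1-M/(2K))^4\to\infty$.

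### 4.3 Mean-Field BBVI Without the Dimension

Kim et al. (2023a, Conjecture 1) conjectured that the explicit dimension dependence of mean-field BBVI is logarithmic or absent. Resampling one coordinate proves the stronger alternative. Theorems 1 and 2 do not depend on this subsection.

**Lemma 3.** For the mean-field family, $\mathbb E\|G(W)\|^2\le(2k+5)L^2\|W-\bar W\|^2$.

**Corollary 1.** For the mean-field family, Theorem 1 holds with $K=2k+5$. So does Theorem 2, with $\sigma^2$ replaced by $(2k+5)L^2\|\lambda^*-\bar W\|^2/M$.

*Proofs.* See Appendix B.5.

## 5 Discussions

**Conclusions.** Both convergence theorems reduce to Lemma 1 and a scalar recursion. The same recursions give dimension-free mean-field guarantees once Lemma 3 supplies the variance bound.

**Related Works.** Domke (2019, 2020) and Kim et al. (2023b) established the regularity results behind the original proofs. Domke et al. (2023) proved convergence for dense Gaussian families. For mean-field families and strongly log-concave targets, Kim et al. (2025) reduced $\sqrt d$ to $\log d$ for sub-Gaussian bases, and to a constant for quadratic $\ell$. Recent work treats Hessian-based estimators (Kim et al., 2026), preconditioning and batching (Labarrière et al., 2026), and last iterates without strong convexity (Vaidyan et al., 2026).

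**Limitations.** We do not claim that the cap in Theorem 2 is optimal. Theorem 1 gives no bound when $R=\infty$. In Corollary 1, as in earlier work, quantities such as $\Delta$ and $\|\lambda^*-\bar W\|^2$ can still grow with $d$.

**Open Problems.** Does Theorem 1 have an analogue with rate $\epsilon^{-4}$ and no growth assumption? Can an equally short argument improve the factor $\kappa^2$ in Theorem 2?

---

# Appendix

## A Detailed Comparison with Earlier Proofs

**Proximal SGD.** The original proof first establishes smoothness and strong convexity of the energy. It then combines imported Jacobian and moment lemmas into a Bregman inequality, from which it derives a variance transfer lemma. Finally, it applies results of Garrigos and Gower (2023) and Gower et al. (2019).

The shortest earlier routes we know are those of Domke et al. (2023) and Kim et al. (2025). Each needs strong convexity of the energy, a separate gradient moment theorem, and a general theorem on proximal SGD. Each treats one family and has a second-moment bound in place of the variance $\sigma^2$.

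Here, Lemma 1(i) applied to $\mathrm{id}-\gamma\nabla\ell$ replaces the analysis of the energy. A single mean–variance decomposition then gives the recursion for both families and all $M$, with the true variance.

**SGD.** The original proof computes the Hessian of the energy blockwise and imports the variance theorem of Kim et al. (2023b). It then applies the weighted telescoping theorem of Khaled and Richtárik (2023). That theorem carries a factor exponential in $T$, which is controlled by tuning the stepsize to $T$. Our argument needs no Hessian and no weights, and the exponential factor never appears.

**Borrowed ideas.**

- Identity (1) is from Domke (2020). Lemma 1(i) is the dual form of his Bessel inequality argument, applied to an arbitrary Lipschitz map.
- The weights and constants in Lemma 1(ii) come from Domke (2019) and Kim et al. (2023b). The latter also use the nonnegativity of $\mathrm{KL}(q_\lambda,p)$ as in Lemma 2.
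- Contracting two coupled samples by a gradient step is standard for Langevin algorithms (Dalalyan, 2017).
- Comparing the noise with its value at the optimum follows Bach and Moulines (2011). The stepsize schedule and its telescoping follow Gower et al. (2019).
- Appendix B.3 combines the usual descent inequality (Ghadimi and Lan, 2013) with the counting argument for deterministic gradient descent.
- Resampling one coordinate is the device familiar from the Efron–Stein inequality (Efron and Stein, 1981).

**Dimension dependence.** Kim et al. (2025) compare gradients at two parameters under the same noise, and show that spectral bounds on the Hessian cannot improve that analysis. Lemma 3 uses different information. It compares gradients under two noise vectors that differ in a single coordinate.

## B Proofs

### B.1 Proof of Lemma 1

Put $D=W-W'$ and $y=\psi(Wv)-\psi(W'v)$. Then $\|y\|\le a\|Dv\|$, and the difference to be bounded is $Y=P(yv^\top)$.

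**(i)** For $U\in\mathcal W$, Cauchy–Schwarz and (1) give

$$\langle U,\mathbb EY\rangle=\mathbb E\langle Uv,y\rangle\le a\|U\|\|D\|.$$

Take $U=\mathbb EY$.

**(ii), Cholesky.** We have $\|Y\|^2\le a^2\|v\|^2\|Dv\|^2$. By independence and the vanishing odd moments,

$$\mathbb E\big[\|v\|^2vv^\top\big]=\operatorname{diag}(d+1,d+k,\dots,d+k).$$

Since $k\ge1$, it follows that $\mathbb E\|Y\|^2\le(d+k)a^2\|D\|^2$.

**(ii), mean-field.** With $w=(\sum_iu_i^4)^{1/2}$, we have

$$\|Y\|^2=\sum_i(1+u_i^2)y_i^2\le a^2(1+w)\|Dv\|^2.$$

Each row of $D$ has at most two nonzero entries, so $\|Dv\|^2\le2\sum_{i,j}D_{ij}^2v_j^2$. By Cauchy–Schwarz, $\mathbb E[wv_j^2]\le\sqrt{dk}\sqrt k$. Hence $\mathbb E[w\|Dv\|^2]\le2k\sqrt d\,\|D\|^2$, and adding (1) finishes the proof. ∎

### B.2 Proof of Lemma 2

**Smoothness.** Write $W=\Phi(\lambda)$ and $W'=\Phi(\lambda')$. Then

$$\nabla f(\lambda')-\nabla f(\lambda)=J(\lambda')\big(\mathbb EG(W')-\mathbb EG(W)\big)+\big(J(\lambda')-J(\lambda)\big)\mathbb EG(W).$$

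By Lemma 1(i) and $|\phi'|\le1$, the first term has norm at most $L\|\lambda'-\lambda\|$. The only nonzero entries of the second are $(\phi'(s_i')-\phi'(s_i))\,\mathbb E[u_i\partial_i\ell(Wv)]$. By Assumption 2, its norm is at most $(L_s+o(1))\|\lambda'-\lambda\|$ as $\lambda'\to\lambda$.

This holds at every $\lambda$, so the mean value inequality shows that $\nabla f$ is $(L+L_s)$-Lipschitz. The entropy term $h$ is $L_\phi$-smooth by its formula.

**Variance.** Let $z=Wv$. Since $F(\lambda)=\mathbb E\ell_{\rm like}(z)+\mathrm{KL}(q_\lambda,p)\ge\mathbb E\ell_{\rm like}(z)$, identity (1) and Assumption 3 give

$$\|W-\bar W\|^2=\mathbb E\|z-\bar z\|^2\le2\,\mathbb E\operatorname{dist}(z,S)^2+2R^2\le\frac4\mu\big(F(\lambda)-F^*+B\big).$$

Combine this with (2) and $|\phi'|\le1$. ∎

### B.3 Proof of Theorem 1

Let $\delta_t=\mathbb EF(\lambda_t)-F^*\ge0$. By (F1), Lemma 2, and $\gamma\le1/L_F$,

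$$\delta_{t+1}\le\delta_t-\frac\gamma2\,\mathbb E\|\nabla F(\lambda_t)\|^2+\frac{L_F\gamma^2}2A(\delta_t+B).$$

Suppose that $\mathbb E\|\nabla F(\lambda_t)\|^2>\epsilon^2$ for all $t<T$. Whenever $\delta_t\le\Delta$, the last term is at most $\gamma\epsilon^2/4$ by the choice of $\gamma$, and so

$$\delta_{t+1}<\delta_t-\gamma\epsilon^2/4 .$$

Since $\delta_0=\Delta$, induction gives $\delta_T<\Delta-T\gamma\epsilon^2/4\le0$. This is a contradiction. The last claim of the theorem follows from Jensen's inequality. ∎

### B.4 Proof of Theorem 2

Put $r_t=\mathbb E\|\lambda_t-\lambda^*\|^2$, $\eta_t=\mu\gamma_t$, $\tau=\sigma/\mu$, and $n=4T_\kappa$. For $t\le n$ we have $1/\eta_t=2\rho$. For $t>n$,

$$\frac1{\eta_t}=\frac{(t+1)^2}{2t+1}\ge\frac{2t+3}4\ge2\rho+1. \tag{4}$$

Since $\rho\ge(\kappa+1)/4$, every stepsize is at most $2/(L+\mu)$.

**One step.** The scalar map $x\mapsto\frac12(x+\sqrt{x^2+4\gamma_t})$ has derivative in $(0,1)$, and it sends $c-\gamma_t/c$ to $c$ for $c>0$. Since $\nabla f(\lambda^*)=-\nabla h(\lambda^*)$, the proximal map is therefore 1-Lipschitz and sends $\lambda^*-\gamma_t\nabla f(\lambda^*)$ to $\lambda^*$.

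Condition on $\lambda_t$ and write $D=\lambda_t-\lambda^*$. Then

$$\|\lambda_{t+1}-\lambda^*\|\le\|X\|,\qquad X=D-\gamma_t\big(\widehat G(\lambda_t)-\nabla f(\lambda^*)\big).$$

The mean of $X$ is $\mathbb EG_\psi(\lambda_t)-\mathbb EG_\psi(\lambda^*)$ with $\psi=\mathrm{id}-\gamma_t\nabla\ell$. By (F2) and Lemma 1(i), its norm is at most $(1-\eta_t)\|D\|$. By the triangle inequality in $L^2$ and Lemma 1(ii),

$$\sqrt{\operatorname{Var}\widehat G(\lambda_t)}\le L\sqrt{K/M}\,\|D\|+\sigma\le\mu\big(\sqrt\rho\,\|D\|+\tau\big). \tag{5}$$

Now use $\mathbb E\|X\|^2=\|\mathbb EX\|^2+\operatorname{Var}X$ and average over $\lambda_t$, noting that $\mathbb E\|D\|\le\sqrt{r_t}$:

$$r_{t+1}\le(1-\eta_t)^2r_t+\eta_t^2\big(\sqrt{\rho r_t}+\tau\big)^2. \tag{6}$$

**Constant stepsizes, $t\le n$.** Apply $(x+y)^2\le\frac53x^2+\frac52y^2$ in (6). Since $1+\frac53\rho\le2\rho=1/\eta_0$,

$$r_{t+1}\le(1-\eta_0)r_t+\tfrac52\eta_0^2\tau^2 .$$

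We have $\eta_0\ge2/n$. Also $n+1\le4\rho+5\le6\rho$, so $\frac52\eta_0\le8/(n+1)$. Summing the geometric series and using $\mathrm e^x\ge\mathrm ex$, we obtain for $1\le t\le n+1$

$$r_t\le\mathrm e^{-2t/n}r_0+\tfrac52\eta_0\tau^2\le\frac{n^2r_0}{\mathrm e^2t^2}+\frac{8\tau^2}t .$$

This is (3) for $T\le n+1$.

**Decreasing stepsizes, $t>n$.** Apply $(x+y)^2\le2x^2+2y^2$ in (6). By (4),

$$r_{t+1}\le(1-\eta_t)r_t+2\eta_t^2\tau^2. \tag{7}$$

Here $1-\eta_t=t^2/(t+1)^2$ and $(t+1)\eta_t\le2$, so $(t+1)^2r_{t+1}\le t^2r_t+8\tau^2$. Induction extends (3) to all $T$.

**Complexity.** Put $x=8\tau^2/(T\epsilon)$ and $y=n\sqrt{r_0}/(\mathrm eT\sqrt\epsilon)$. The condition on $T$ says $x+y\le1$, so (3) gives $r_T\le\epsilon(x+y^2)\le\epsilon$.

**The case $M=1$ and $\rho=\kappa^2K<3$.** Here $\rho\ge2$, and we expand $\|X\|^2$ directly. Strong convexity and (1) give

$$\mathbb E\langle Dv,\nabla\ell(\lambda_tv)-\nabla\ell(\lambda^*v)\rangle\ge\mu\|D\|^2,$$

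and Lemma 1(ii) gives $\mathbb E\|G(\lambda_t)-\nabla f(\lambda^*)\|^2\le2KL^2\|D\|^2+2\sigma^2$. Hence

$$r_{t+1}\le(1-2\eta_t+2\rho\eta_t^2)r_t+2\eta_t^2\tau^2,$$

and (7) holds for every $t$. The argument above now applies with $2$ in place of $\frac52$, because $n+1\le8\rho$. ∎

### B.5 Proofs of Lemma 3 and Corollary 1

Let $z=Wv$, and obtain $z^{(i)}$ from $z$ by replacing $u_i$ with an independent copy $u_i'$. Then $z^{(i)}$ has the law of $z$ and is independent of $u_i$. By smoothness,

$$|\partial_i\ell(z)|\le|\partial_i\ell(z^{(i)})|+L|C_{ii}|\,|u_i-u_i'| .$$

Multiply by $|u_i|$, square, and use $\mathbb E[u_i^2(u_i-u_i')^2]=k+1$:

$$\mathbb E\big[u_i^2\,\partial_i\ell(z)^2\big]\le2\,\mathbb E\big[\partial_i\ell(z)^2\big]+2(k+1)L^2C_{ii}^2 .$$

Sum over $i$ and add the location block $\mathbb E\|\nabla\ell(z)\|^2$. Since $\|\nabla\ell(z)\|\le L\|z-\bar z\|$, identity (1) gives

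$$\mathbb E\|G(W)\|^2\le3\,\mathbb E\|\nabla\ell(z)\|^2+2(k+1)L^2\|C\|^2\le(2k+5)L^2\|W-\bar W\|^2 .$$

This proves Lemma 3, and hence (2) with $K=2k+5$.

Theorem 1 uses $K$ only through (2). For Theorem 2, the case $\rho<3$ cannot occur since $K\ge7$, so Lemma 1(ii) enters only through (5). That inequality, with $\bar\sigma$ in place of $\sigma$, follows from (2) and $\|\lambda_t-\bar W\|\le\|D\|+\|\lambda^*-\bar W\|$. ∎

### B.6 The Sets of Minimizers

Let $\omega_d$ be the volume of the unit ball. By (F1) and Jensen's inequality,

$$\int_{\|y-z\|\le1}\mathrm e^{-\ell(y)}\,\mathrm dy\ge\omega_d\,\mathrm e^{-\ell(z)-L/2}.$$

Since $\mathrm e^{-\ell}$ is integrable, the left side tends to zero as $\|z\|\to\infty$. Thus $\ell(z)\to\infty$, and the minimizers of $\ell$ form a nonempty compact set $S_\ell$.

Suppose the projections of every point onto $S$ and onto $S_\ell$ lie within a fixed distance of each other. Each point of $S$ is its own projection onto $S$, so $S$ lies within that distance of $S_\ell$, and $R<\infty$. Conversely, if $R<\infty$, then both sets are bounded, and so is the distance between the projections. ∎
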